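\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Emb}{\mathcal{E}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Linear and sparse regularization on non-compact sets in the light of Nashed's ill-posedness types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which linear ill-posed equations require nonlinear regularization. The operator is injective, the noise is deterministic, and convergence is understood uniformly on a bounded set of solutions. Let the solution space be superreflexive with the approximation property, and let the data space be any Banach space. We show that every convex set which admits a convergent method also admits a convergent linear method if and only if the operator is compact. For each non-compact operator there is a convex sparsity class on which hard thresholding has a H\"older rate, whereas linear methods do not converge at all. The standard linear schemes fail there under every parameter choice. In Hilbert spaces, the nonlinear rate can be $\delta h(\delta)$ with $h$ tending to infinity arbitrarily slowly, but it cannot be $\delta$. For data in a Hilbert space or in $L_b$, $2\le b<\infty$, we prove that an equation is ill-posed of type~I exactly if a linear method converges on some non-compact set. For the same data spaces, the best H\"older exponent on non-compact convex sets is determined by those embeddings of sequence spaces that factor through the operator. For compact Hilbert space operators with singular values of power type, we find the rate that linear methods can guarantee on convex sets with a given H\"older rate, up to a power of the logarithm in one borderline case.
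\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper deals with linear operator equations
\begin{equation}\label{eq:opeq}
Au=v \qquad (u\in X,\ v\in V).
\end{equation}
Throughout, $X$ and $V$ are real Banach spaces, and $A:X\to V$ is an injective bounded linear operator with non-closed range $\Ran(A)$. The solution $u^\dagger$ is known to lie in a bounded set $M\subset X$, and the data satisfy $\|v^\delta-Au^\dagger\|\le\delta$. We begin by fixing some terminology.

A \emph{method} is a family $\Phi=(\Phi_\delta)_{\delta>0}$ of maps from $V$ to $X$. It may depend on $M$. Its worst-case error is
\[
\err(\delta,M,\Phi)=\sup\{\|\Phi_\delta(v^\delta)-u^\dagger\| \mid u^\dagger\in M,\ \|v^\delta-Au^\dagger\|\le\delta\},
\]
and it \emph{converges on $M$} if this quantity tends to zero as $\delta\to0$. The smallest possible error lies between $\omega(\delta,M)/2$ and $\omega(2\delta,M)$, where
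\[
\omega(\delta,M)=\sup\{\|u-\tilde u\| \mid u,\tilde u\in M,\ \|Au-A\tilde u\|\le\delta\}.
\]
Thus some method converges on $M$ if and only if $\omega(\delta,M)\to0$. We then call $M$ a \emph{correctness set}. For background we refer to the monographs \cite{EHN96,IVT02,SKHK12}.

We consider two kinds of linear regularization. In a \emph{linear method}, each $\Phi_\delta$ is a bounded linear operator, and nothing else is required. A \emph{linear scheme} is a family of bounded linear operators $R_\alpha:V\to X$, with parameters $\alpha>0$ accumulating at zero, such that
\begin{equation}\label{eq:scheme}
\begin{gathered}
R_\alpha Au\to u \ \text{ as } \alpha\to0 \quad (u\in X),\qquad \sup_\alpha\|AR_\alpha\|<\infty,\\
\{R_\alpha\mid\alpha\ge\alpha_0\}\ \text{ is totally bounded in norm for each } \alpha_0>0.
\end{gathered}
\end{equation}
Classical Tikhonov regularization and Landweber iteration in Hilbert spaces are examples. A scheme may be combined with any parameter choice $\alpha=\alpha(\delta,v^\delta)$, so the resulting method is in general not linear.

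By Tikhonov's theorem \cite{Tik43}, relatively compact sets are correctness sets. We call all other bounded sets \emph{non-compact}. Our starting point is the work of Plato and Hofmann \cite{PH25}, in which non-compact correctness sets occur naturally. They consider the embedding $\Emb_r^a:\ell_r\to\ell_a$, $1\le r<a<\infty$, composed with an isomorphism. For solutions in $\ell_q$, $q<r$, they show that sparse variational regularization has the rate $\delta^{\gamma(q,r,a)}$, where
\begin{equation}\label{eq:gamma}
\gamma(q,r,a)=\frac{1/q-1/r}{1/q-1/a}.
\end{equation}
See \cite{MH21} for related results in weighted spaces. The unit ball $B_q$ of $\ell_q$ is non-compact in $\ell_r$, and so is the operator. In the classification of Nashed \cite{Nashed87}, cf.~also \cite{FHV15,HF26}, the model of \cite{PH25} belongs to the middle one of three classes: type~I, type~II with non-compact operator, and compact. Whether this position has consequences for the choice of a method is not examined there.

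We show that it does, and that both dividing lines of the classification can be described by linear regularization.
\begin{itemize}
\item Let $X$ be superreflexive with the approximation property, and let $V$ be arbitrary. Linear methods suffice for all convex correctness sets if and only if $A$ is \emph{compact} (Theorem~\ref{th:main}).
\item Let $X$ be arbitrary, and let $V$ be, for instance, a Hilbert space or $L_b$ with $2\le b<\infty$. A linear method converges on some non-compact set if and only if \eqref{eq:opeq} is of \emph{type~I} (Theorem~\ref{th:types}).
\item For the same spaces, the model of \cite{PH25} accounts for all H\"older rates on non-compact convex sets. The best exponent is the supremum of the numbers $\gamma(1,r,a)$ over the embeddings $\Emb_r^a$ that factor through $A$ (Theorem~\ref{th:types} again).
\item For compact Hilbert space operators with singular values of power type, the worst-case loss of linear methods is half an order of smoothness. If no more than half an order is available, a H\"older rate can drop to a logarithmic one (Theorem~\ref{th:compact}).
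\end{itemize}

Linear and nonlinear methods have been compared before. Linear methods are optimal for ellipsoids in Hilbert spaces \cite{MM79} and for the recovery of a single functional \cite{MO75}. They can be inferior for particular problems. This is known from the theory of widths \cite{Kashin77,GG84}, from information-based complexity \cite{WW86,Mathe90,CW04}, from the approximation of differential operators by bounded ones \cite{Arestov96}, and from wavelet methods under white noise \cite{Donoho95}. In the present paper the operator is given and the set varies. We are not aware of an earlier characterization of the operators for which linear methods suffice. The proofs rest on classical results from the geometry of Banach spaces, which are stated and credited where they are used.

Below, $e^{(k)}$ is the $k$-th unit sequence, $r'$ is the exponent conjugate to $r$, and $C$ denotes finite constants that may change from line to line. Both kinds of linear regularization will be estimated from below by the \emph{linear defect}
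\[
\Lambda(M)=\inf_{\mathcal F}\ \sup_{u\in M}\ \min_{F\in\mathcal F}\|F(Au)-u\|,
\]
where $\mathcal F$ runs through all finite sets of continuous affine maps from $V$ to $X$.

\begin{lemma}\label{lem:defect}
Let $\Phi$ be a linear method, or a linear scheme with an arbitrary parameter choice. Then $\err(\delta,M,\Phi)\ge\Lambda(M)$ for every bounded set $M$ and every $\delta>0$.
\end{lemma}
\begin{proof}
For a linear method this is obvious. For a scheme we use the familiar blow-up for data outside the range, cf.~\cite[Proposition 3.6]{EHN96} and \cite{MH26}.

Let $Y$ be the closure of $\Ran(A)$, and let $K$ be the closure of the image of the unit ball of $X$. Since $\Ran(A)\ne Y$, the proof of the open mapping theorem shows that $K$ has no interior point in $Y$. By Baire's theorem there is $\xi\in Y$ outside the subspace $\bigcup_n nK$, and we may assume $\|\xi\|\le\delta$. From \eqref{eq:scheme} we get $AR_\alpha\xi\to\xi$, and hence $\|R_\alpha\xi\|\to\infty$ as $\alpha\to0$. The uniform boundedness principle gives $\sup_\alpha\|R_\alpha A\|<\infty$.

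Suppose that $\eps=\err(\delta,M,\Phi)$ is finite. For each $u\in M$ there is $\alpha$ with $\|R_\alpha(Au+\xi)-u\|\le\eps$. For these parameters, $\|R_\alpha\xi\|$ is bounded independently of $u$. They therefore all exceed some $\alpha_0>0$. The affine maps $v\mapsto R(v+\xi)$, with $R$ taken from finer and finer finite nets of $\{R_\alpha\mid\alpha\ge\alpha_0\}$, now show that $\Lambda(M)\le\eps$.
\end{proof}

\subsection{Outline}
Section~\ref{sec:types} recalls the ill-posedness types, introduces the spaces under consideration, and treats the model problems by hard thresholding. Section~\ref{sec:main} separates compact from non-compact operators, and Section~\ref{sec:nashed} separates type~I from type~II. Rates of linear methods in the compact case are the subject of Section~\ref{sec:compact}. Section~\ref{sec:outlook} collects some open questions.

\section{Ill-posedness types and model problems in sequence spaces}
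\label{sec:types}

\subsection{Case distinctions and classes of spaces}

We use the following notions from \cite{Nashed87}.

\begin{definition}
Equation \eqref{eq:opeq} is of \emph{type~I} if some infinite dimensional closed subspace of $V$ lies in $\Ran(A)$. Otherwise it is of \emph{type~II}.
\end{definition}

Since $A$ is injective, type~II means that $A$ is \emph{strictly singular}, that is, not bounded below on any infinite dimensional subspace. The strictly singular operators form a closed operator ideal which contains the compact operators and the embeddings $\Emb_r^a$ with $r<a<\infty$, cf.~\cite[Section 2.c]{LT77}.

A Banach space is \emph{superreflexive} if it has an equivalent uniformly convex norm. By \cite{Pisier75}, such a space is \emph{$r$-smooth} for some $1<r\le2$. By this we mean that an equivalent norm satisfies
\begin{equation}\label{eq:smooth}
\|x+y\|^r+\|x-y\|^r\le2\|x\|^r+C\|y\|^r\qquad(x,y\in X).
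\end{equation}
For Hilbert spaces we may take $r=2$. For Lebesgue and Sobolev spaces with exponent $1<p<\infty$ we may take $r=\min\{p,2\}$.

\begin{definition}\label{def:KP}
A reflexive Banach space $Y$ is a \emph{KP space} with the finite set of exponents $\mathcal A\subset(1,\infty)$ if the following holds. Every weakly null sequence in $Y$ that is bounded away from zero has a subsequence $(y_k)$ such that, for some $a\in\mathcal A$ and some bounded linear $T:Y\to\ell_a$,
\begin{equation}\label{eq:KP}
\Big\|\sum_k c_ky_k\Big\|\le C\|c\|_a\quad(c\in\ell_a),\qquad Ty_k=e^{(k)}\quad(k\ge1).
\end{equation}
\end{definition}

Condition \eqref{eq:KP} says that $(y_k)$ is equivalent to the unit basis of $\ell_a$ and spans a complemented subspace. It passes to further subsequences. Hilbert spaces are KP spaces with $\mathcal A=\{2\}$, and so is $\ell_a$, $1<a<\infty$, with $\mathcal A=\{a\}$. By the theorem of Kadec and Pe{\l}czy\'nski \cite{KP62}, the space $L_b$, $2\le b<\infty$, is a KP space with $\mathcal A=\{2,b\}$. The property is inherited by closed subspaces and isomorphic copies, and thus by the corresponding Sobolev spaces.

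\subsection{Model problems and hard thresholding}

\begin{definition}
Let $1\le r\le a\le\infty$ and $r<\infty$. We write $\Emb_r^a\prec A$ if $\Emb_r^a=TAS$ for some bounded linear operators $S:\ell_r\to X$ and $T:V\to\ell_a$.
\end{definition}

For $\beta>0$, hard thresholding $H_\beta$ replaces by zero all entries of a sequence whose modulus is less than $\beta$. The next estimate is of a standard kind, cf.~\cite{MH21,PH25}.

\begin{proposition}\label{prop:threshold}
Let $0<q\le t\le a\le\infty$ with $1\le t<\infty$ and $q<a$. Let $c\in B_q$ and $\|w-c\|_a\le\eta$. Put $\beta=2\eta^{a/(a-q)}$, which means $\beta=2\eta$ for $a=\infty$. Then
\[
\|H_\beta(w)-c\|_t\le6\,\eta^{\gamma(q,t,a)}.
\]
\end{proposition}
\begin{proof}
If $|w_k-c_k|\le\beta/2$, the error in the $k$-th entry is at most $\min\{|c_k|,3\beta/2\}$. Otherwise it is at most $3|w_k-c_k|$, and this case does not occur for $a=\infty$. The $t$-th powers of the errors of the first kind sum to at most $(3\beta/2)^{t-q}$. Those of the second kind sum to at most $3^t(\beta/2)^{t-a}\eta^a=3^t(\beta/2)^{t-q}$. Taking the $t$-th root gives the assertion.
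\end{proof}

Suppose that $\Emb_r^a=TAS$ and $q<r$. The set $M=S(B_q)$ is then non-compact. The method $v^\delta\mapsto SH_\beta(Tv^\delta)$, with $\eta=\|T\|\delta$, shows that
\begin{equation}\label{eq:modelrate}
\omega(\delta,S(B_q))=\mathcal O(\delta^{\gamma(q,r,a)}).
\end{equation}

\section{Compact versus non-compact operators}
\label{sec:main}

Recall that $X$ has the approximation property if the identity can be approximated by operators of finite rank uniformly on each compact set. Every space with a Schauder basis has this property. Our main result reads as follows.

\begin{theorem}\label{th:main}
Let $X$ be superreflexive with the approximation property, and let $V$ be any Banach space. Then the following statements are equivalent.
\begin{itemize}
\item[(a)] The operator $A$ is compact.
\item[(b)] Every convex correctness set is relatively compact.
\item[(c)] There is one method that converges on all convex correctness sets.
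\item[(d)] On each convex correctness set, some linear method converges.
\end{itemize}
More precisely, let $A$ be non-compact, let $X$ be $r$-smooth, and let $h$ be any positive function with $h(\delta)\to\infty$ as $\delta\to0$. Put $\gamma=2/r'$ if $V$ is a Hilbert space, and $\gamma=1/r'$ otherwise. Then there is a bounded sequence $(z_k)$ in $X$ such that the set
\[
M=\Big\{\sum_k c_kz_k \ \Big|\ \|c\|_1\le1\Big\}
\]
and a hard thresholding method $\Phi$ satisfy
\begin{equation}\label{eq:main}
\err(\delta,M,\Phi)=\mathcal O(\delta^\gamma h(\delta))\ \text{ as }\delta\to0,\qquad\text{whereas}\qquad\Lambda(M)>0.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proofmain}. It uses the approximation property only for the implication from (a) to (d). We first comment on the statement.

\begin{remark}\label{rem:main} $\;$
\begin{enumerate}
\item By Lemma~\ref{lem:defect}, no linear method converges on $M$. No linear scheme does so either, whatever the parameter choice. The proof shows that the failure already occurs on the elements $z_k$, which have a single non-zero coefficient.

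\item Let $X$ and $V$ be Hilbert spaces, so that $\gamma=1$. Every non-compact operator then has a convex set on which the rate $\delta\log\log(1/\delta)$, say, is attained while linear methods do not converge. This applies, for example, to injective convolutions with integrable kernels on $L_2(\mathbb R^d)$. The factor $h$ cannot be omitted. Indeed, if $M$ is convex with $\omega(\delta,M)=\mathcal O(\delta)$, then $A$ is bounded below on the span of $M-M$, and hence on the closed span $Z$ of $M$. Orthogonal projection onto $A(Z)$, followed by $A^{-1}$, is then a linear method with error $\mathcal O(\delta)$.

\item The hypothesis on $X$ cannot simply be dropped. The embedding $\Emb_1^2$ is non-compact, but it satisfies (b). Otherwise there would be a sequence in $M-M$ that is bounded away from zero in $\ell_1$ and tends to zero componentwise. The arithmetic means of an almost disjointly supported subsequence lie in $M-M$ and tend to zero in $\ell_2$ but not in $\ell_1$. This is impossible for a correctness set.
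\end{enumerate}
\end{remark}

The elements $z_k$ will have the form $x_k+g_k$. The part $x_k$ is well visible in the data, and $g_k$ is almost invisible. Thresholding finds the active indices and then supplies the invisible parts. A linear method would have to produce $g_k$ from $Ax_k$. We prevent this by placing too many of the $g_k$ in a space of small dimension.

\subsection{Tools from the geometry of Banach spaces}

We need four known results.
\begin{itemize}
\item[(T1)] For each $\eps>0$ there is an infinite dimensional closed subspace $Z\subset X$ with $\|A|_Z\|\le\eps$. This is Kato's lemma \cite[Proposition 2.c.4]{LT77}. It applies because $A$, having non-closed range, is not bounded below on any closed subspace of finite codimension.

\item[(T2)] For superreflexive $X$ there is a constant $C_0$ with the following property. For every infinite dimensional closed subspace $Z\subset X$ and every $n$ there are linear maps $J:\ell_2^n\to Z$ and $P:X\to\ell_2^n$ with $PJ=I$, $\|J\|\le1$ and $\|P\|\le C_0$. This is due to Figiel and Tomczak-Jaegermann \cite{FT79} and Pisier \cite{Pisier82}.

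\item[(T3)] For a finite dimensional subspace $F$ of a Banach space and $\eps>0$, the inequality $\|x\|\le(1+\eps)\|x+y\|$ holds for all $x\in F$ and all $y$ in some closed subspace of finite codimension. It also holds for all multiples $y$ of sufficiently late members of any weakly null sequence that is bounded away from zero. In particular, such a sequence has a basic subsequence. This is Mazur's selection argument, cf.~\cite[Section 1.a]{LT77}.

\item[(T4)] Let $2\le p<\infty$. An $N\times n$ matrix of independent random signs, regarded as a map from $\ell_2^n$ to $\ell_p^N$, has expected norm at most $K_p\max\{N^{1/p},n^{1/2}\}$, where $K_p$ depends only on $p$ \cite{BGN75}.
\end{itemize}

\subsection{The basic steps}

The first lemma gives upper $\ell_r$ estimates by a standard argument.

\begin{lemma}\label{lem:upper}
Let \eqref{eq:smooth} hold, and let $E_1,E_2,\dots$ be subspaces of $X$ with
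\begin{equation}\label{eq:mazur}
\|x\|\le(1+2^{-j})\|x+y\|\qquad(x\in E_1+\dots+E_{j-1},\ y\in E_j,\ j\ge2).
\end{equation}
Then $\|\sum_jy_j\|^r\le C\sum_j\|y_j\|^r$ for all finite sums with $y_j\in E_j$.
\end{lemma}
\begin{proof}
For $x$ and $y$ as in \eqref{eq:mazur} we have $\|x-y\|^r\ge(1-2^{1-j})\|x\|^r$. Thus \eqref{eq:smooth} yields $\|x+y\|^r\le(1+2^{1-j})\|x\|^r+C\|y\|^r$. The assertion follows by induction, since $\prod_j(1+2^{1-j})$ is finite.
\end{proof}

The second lemma provides the invisible parts. Random sign matrices of this shape were used in \cite{BDGJN77} to construct uncomplemented subspaces.

\begin{lemma}\label{lem:frame}
Let $1<r\le2$, $j\in\mathbb N$ and $\eta>0$. There are $n\in\mathbb N$ and unit vectors $\theta_1,\dots,\theta_N\in\ell_2^n$ with $N\ge j\,n^{r'/2}$ such that
\begin{equation}\label{eq:frame}
\Big\|\sum_kc_k\theta_k\Big\|_2\le\min\big\{Cj\|c\|_r,\ \|c\|_2+\eta\|c\|_1\big\}\qquad(c\in\mathbb R^N),
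\end{equation}
where $C$ depends only on $r$.
\end{lemma}
\begin{proof}
Put $N=\lceil jn^{r'/2}\rceil$, and let the $\theta_k$ have independent entries $\pm n^{-1/2}$. By (T4) with $p=r'$, Markov's inequality and duality, the first bound holds with probability at least $1/2$. By Hoeffding's inequality, the probability that $|\langle\theta_k,\theta_l\rangle|>\eta^2$ for some $k\ne l$ is at most $N^2\exp(-n\eta^4/2)$. This is less than $1/2$ for large $n$. Outside this event we have $\|\sum_kc_k\theta_k\|_2^2\le\|c\|_2^2+\eta^2\|c\|_1^2$, which gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proofmain}

\emph{The compact case.} Let $A$ be compact, and let $M$ be a correctness set. Every sequence in $M$ has a subsequence whose images form a Cauchy sequence. Since $\omega(\delta,M)\to0$, this subsequence is itself a Cauchy sequence. This proves (b).

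For (c), equip $X$ with a uniformly convex norm. Let $\Phi_\delta(v^\delta)$ be the element of least norm with $\|Au-v^\delta\|\le\delta$, whenever this constraint can be met. Suppose that $u_n\to u$, $\delta_n\to0$ and $\|v_n-Au_n\|\le\delta_n$. The elements $w_n=\Phi_{\delta_n}(v_n)$ satisfy $\|w_n\|\le\|u_n\|$ and $Aw_n\to Au$. Hence $w_n\rightharpoonup u$, and uniform convexity gives $w_n\to u$. It follows that $\Phi$ converges on every relatively compact set.

For (d), let $\eps>0$ and choose an operator $\sum_{i\le m}f_i(\cdot)\,w_i$ that differs from the identity by at most $\eps$ on $M$. Since $X$ is reflexive and $A$ is injective, $\Ran(A^*)$ is dense in $X^*$. Replacing each $f_i$ by a nearby functional $A^*\psi_i$, we obtain $R=\sum_i\psi_i(\cdot)\,w_i$ with $\|RAu-u\|\le2\eps$ on $M$. The error of $R$ is at most $2\eps+\delta\|R\|$. Letting $\eps$ tend to zero sufficiently slowly with $\delta$ proves (d).

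From now on, $A$ is non-compact, and $X$ carries a norm satisfying \eqref{eq:smooth}. Put $a=2$ if $V$ is a Hilbert space, and $a=\infty$ otherwise. Then $\gamma=\gamma(1,r,a)\le1$.

\medskip\noindent
\emph{Step 1: the visible parts.} By reflexivity there is a weakly null sequence $(x_k)$ in $X$ with $\inf_k\|Ax_k\|>0$. Using (T3), we pass to a subsequence for which the lines $\mathbb Rx_k$ satisfy \eqref{eq:mazur} and $(Ax_k)$ is basic. If $V$ is a Hilbert space, we also arrange that $(Ax_k)$ satisfies \eqref{eq:KP}.

By Lemma~\ref{lem:upper}, $Sc=\sum_kc_kx_k$ defines a bounded operator $S:\ell_r\to X$. There is also a bounded operator $T:V\to\ell_a$ with $TAx_k=e^{(k)}$. For $a=\infty$, its components are Hahn--Banach extensions of the coefficient functionals of $(Ax_k)$. This step is a variant of Johnson's factorization of $\Emb_1^\infty$ through non-compact operators \cite{Johnson71}.

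\medskip\noindent
\emph{Step 2: the invisible parts.} Choose $1\ge\delta_1>\delta_2>\dots\to0$ such that $h(\delta)\ge j$ for $\delta\le\delta_j$. For each $j$, apply Lemma~\ref{lem:frame} with $\eta=\delta_j$, and denote the resulting numbers by $n_j$ and $N_j$. Divide $\mathbb N$ into consecutive intervals $I_j$ of length $N_j$, and write the $j$-th system as $(\theta_k)_{k\in I_j}$.

We choose maps $J_j$ and $P_j$ as in (T2), with $n=n_j$, one after the other. At stage $j$, the subspace $Z$ is the intersection of a subspace from (T1) with a subspace of finite codimension from (T3). In this way we achieve that the spaces $E_j=\Ran(J_j)$ satisfy \eqref{eq:mazur} and that
\[
g_k:=J_j\theta_k\quad(k\in I_j)\qquad\text{satisfies}\qquad\|T\|\,\|Ag_k\|\le2^{-k-1}.
\]
Note that $P_jg_k=\theta_k$ and $1/C_0\le\|g_k\|\le1$.

Put $Gc=\sum_kc_kg_k$ for $c\in\ell_1$. We apply Lemma~\ref{lem:upper}, with the first bound in \eqref{eq:frame} on the blocks $I_1,\dots,I_j$ and the second bound on all later blocks. Since $\|\cdot\|_2\le\|\cdot\|_r\le\|\cdot\|_1$, this gives
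\begin{equation}\label{eq:G}
\|Gc\|\le C\big(j\|c\|_r+\delta_{j+1}\|c\|_1\big)\qquad(c\in\ell_1,\ j\ge1).
\end{equation}
We define $z_k=x_k+g_k$, so that $M=(S+G)(B_1)$.

\medskip\noindent
\emph{Step 3: the nonlinear rate.} The operator $Dc=\sum_kc_kTAg_k$ has norm at most $1/2$ on $\ell_a$. Hence $\widetilde T=(I+D)^{-1}T$ is bounded, and $\widetilde TA(S+G)c=c$ for $c\in\ell_1$. In particular, $M$ is non-compact. For admissible data we put
\[
\Phi_\delta(v^\delta)=(S+G)H_\beta(\widetilde Tv^\delta),
\]
where $\beta$ is taken from Proposition~\ref{prop:threshold} with $q=1$ and $\eta=\|\widetilde T\|\delta$.

Let $u^\dagger=(S+G)c$ with $c\in B_1$, and let $d=H_\beta(\widetilde Tv^\delta)-c$. The proposition, applied with $t=r$ and with $t=1$, yields $\|d\|_r\le C\delta^\gamma$ and $\|d\|_1\le6$. For $\delta_{j+1}<\delta\le\delta_j$ we obtain from \eqref{eq:G} that
\[
\|\Phi_\delta(v^\delta)-u^\dagger\|=\|(S+G)d\|\le C(j\delta^\gamma+\delta)\le C\delta^\gamma h(\delta).
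\]
We may assume from the outset that $h(\delta)\le\delta^{-\gamma/2}$. Then $M$ is a correctness set, and (b) fails.

The same argument applies to $M^-=(S-G)(B_1)$. For every $\delta>0$ and large $k$, the element $Ax_k$ is admissible data both for $x_k+g_k\in M$ and for $x_k-g_k\in M^-$. Every method therefore has error at least $1/C_0$ on one of the two sets, and (c) fails.

\medskip\noindent
\emph{Step 4: the linear defect.} Let $\mathcal F$ consist of $m$ continuous affine maps, and suppose that $\min_{F\in\mathcal F}\|F(Az_k)-z_k\|\le\eps$ for all $k$. Constants may now depend on $\mathcal F$, but not on $j$.

For each $j$ there are a map $Fv=Rv+b$ in $\mathcal F$ and a set $I_j'\subset I_j$ with $\#I_j'\ge N_j/m$ such that $\|RAz_k+b-z_k\|\le\eps$ for $k\in I_j'$. The operator
\[
W=P_j(RA-I)S:\ell_r\to\ell_2^{n_j}
\]
satisfies $\|W\|\le C$. We apply $P_j$ to $RAz_k+b-z_k$ and take the inner product with $\theta_k$. This gives
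\begin{equation}\label{eq:three}
1-C_0\eps\le\|We^{(k)}\|_2+\|P_jRAg_k\|_2+\langle P_jb,\theta_k\rangle\qquad(k\in I_j').
\end{equation}
We average \eqref{eq:three} over $k\in I_j'$ and let $j\to\infty$. The mean of the second term tends to zero because $Ag_k\to0$. By the second bound in \eqref{eq:frame}, the mean of the third term is at most $C((\#I_j')^{-1/2}+\delta_j)$, which also tends to zero.

For the first term, let $\zeta\in\{\pm1\}^{n_j}$ be a vector of independent random signs. Since $r'\ge2$, Jensen's inequality yields
\[
\sum_k\|We^{(k)}\|_2^{r'}\le\mathbb E\sum_k|\langle We^{(k)},\zeta\rangle|^{r'}=\mathbb E\,\|W^*\zeta\|_{r'}^{r'}\le\|W\|^{r'}n_j^{r'/2}.
\]
As $\#I_j'\ge jn_j^{r'/2}/m$, the mean of the first term is at most $\|W\|(m/j)^{1/r'}$, and it tends to zero as well.

We conclude that $\eps\ge1/C_0$. Thus $\Lambda(M)\ge1/C_0$, and (d) fails by Lemma~\ref{lem:defect}. \qed

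\section{Type I versus type II}
\label{sec:nashed}

Theorem~\ref{th:main} produces one non-compact set on which linear methods fail. We now ask when they fail on all such sets, and how fast nonlinear methods can be there.

For $0<q\le1$, call $M$ \emph{$q$-convex} if $\lambda u+\mu\tilde u\in M$ whenever $u,\tilde u\in M$ and $|\lambda|^q+|\mu|^q\le1$. This covers symmetric convex sets and linear images of $B_q$. With the convention $\sup\emptyset=0$, we define
\[
\Gamma_q(A)=\sup\{\gamma>0\mid\omega(\delta,M)=\mathcal O(\delta^\gamma)\text{ for some non-compact $q$-convex }M\}.
\]
For $q=1$ we could admit all convex sets, as is seen by passing to $M-M$.

\begin{theorem}\label{th:types} $\;$
\begin{itemize}
\item[(a)] Let at least one of $X$ and $V$ be a KP space, or be isomorphic to $C[0,1]$ or to $L_p(0,1)$ with $1\le p<\infty$. If \eqref{eq:opeq} is of type~II, then $\Lambda(M)>0$ for every non-compact set $M$.
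\end{itemize}
Now let $X$ be any Banach space, and let $V$ be a KP space with set of exponents $\mathcal A$.
\begin{itemize}
\item[(b)] Equation \eqref{eq:opeq} is of type~I if and only if a linear method converges on some non-compact set. In that case, a linear method has error $\mathcal O(\delta)$ on some non-compact convex set.
\item[(c)] For $0<q\le1$ we have
\[
\Gamma_q(A)=\sup\{\gamma(q,r,a)\mid a\in\mathcal A,\ 1\le r\le a,\ \Emb_r^a\prec A\}.
\]
\end{itemize}
\end{theorem}

Between Lebesgue spaces only finitely many exponents can occur, and the exponent identifies the class of the equation.

\begin{corollary}\label{cor:Lp}
Let $X=L_p$ and $V=L_b$ with $1<p<\infty$ and $2\le b<\infty$, and let $0<q\le1$. Then $\Gamma_q(A)=0$ if $A$ is compact, and $\Gamma_q(A)=1$ for type~I. For type~II with non-compact $A$, we have $\Gamma_q(A)=\gamma(q,r,a)\in(0,1)$ for some $r\in\{p,2\}$ and $a\in\{2,b\}$ with $r<a$. This exponent is attained by hard thresholding on a non-compact $q$-convex set.
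\end{corollary}

Table~\ref{tab:types} summarizes the results in a setting where all three classes occur. The proofs follow after some comments and two examples.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|p{5.3cm}}
class & $\Gamma_1(A)$ & a convergent linear method exists\\ \hline
type I & $1$ & on some, but not on all, non-compact convex correctness sets\\
type II, non-compact & $2(p-1)/p$ & on no non-compact set\\
compact & $0$ & on every correctness set
\end{tabular}
\caption{The three classes for $A:L_p\to L_2$ with $1<p<2$.}
\label{tab:types}
\end{table}

\begin{remark} $\;$
\begin{enumerate}
\item For the operators of \cite{PH25} we may take $V$ to be the closure of the range, which is isomorphic to $\ell_a$. Then $\Emb_r^a\prec A$. By Pitt's theorem \cite[Proposition 2.c.3]{LT77}, $\Emb_t^a\prec A$ fails for $t>r$. Hence $\Gamma_q(A)=\gamma(q,r,a)$ for $0<q\le1$. The exponent found in \cite{PH25} thus cannot be improved on $B_q$, or on any other non-compact $q$-convex set. By (a), linear methods converge on none of these sets.

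\item Let $X$ be reflexive, and let $V$ be $C[0,1]$ or $L_1(0,1)$. These data spaces have the Dunford--Pettis property, so $RA$ is compact for every bounded linear $R:V\to X$. The conclusion of (a) then holds for type~I as well. Hence the ``only if'' part of (b) needs a hypothesis on $V$. Example~\ref{ex:counter} shows that the ``if'' part needs one too.
\end{enumerate}
\end{remark}

\begin{example}\label{ex:radon}
Let $\Omega\subset\mathbb R^2$ be a disc centered at the origin, and let $A:L_{4/3}(\Omega)\to L_2(S^1\times\mathbb R)$ be the Radon transform. By the projection theorem, $\|Au\|$ is a constant multiple of $\|\,|\xi|^{-1/2}\widehat u\,\|_{L_2}$. So $A$ is injective, and it is bounded by the Hardy--Littlewood--Sobolev inequality. The dilates $k^{3/2}u(k\,\cdot)$ are weakly null and preserve both norms, so $A$ is non-compact.

The equation is of type~II; see \cite{HST23} for results of this kind on Riesz potentials. Otherwise $\Emb_2^2=TAS$, by the proof of (b) below. The functions $f_k=A^*T^*e^{(k)}$ are bounded in $L_4(\Omega)$. They tend to zero in $L_2(\Omega)$, because $A$ is compact on $L_2(\Omega)$. A subsequence is therefore a summable perturbation of a disjointly supported sequence in $L_4(\Omega)$. Summing over $n$ of its indices gives the contradiction $n=\langle\sum f_k,\sum Se^{(k)}\rangle\le Cn^{1/4}n^{1/2}$.

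Consequently, no linear reconstruction method converges on any non-compact subset of $L_{4/3}(\Omega)$. The best H\"older rate on non-compact convex sets is exactly $\delta^{1/2}$.
\end{example}

\begin{example}\label{ex:counter}
Put $p_m=2+1/m$. The spaces $X=(\bigoplus_{m\ge1}\ell_{p_{m+1}})_{\ell_2}$ and $V=(\bigoplus_{m\ge1}\ell_{p_m})_{\ell_2}$ are uniformly convex. The operator $(Au)_m=u_m/m$ is injective. It is a norm limit of finite sums of strictly singular embeddings, so the equation is of type~II.

The set $M=\{(2^{-m}c)_{m\ge1}\mid c\in B_2\}$ is convex and non-compact. Define $(R_nv)_m=2(m+1)v_{m+1}$ for $m\le n$, and $(R_nv)_m=0$ for $m>n$. Then $\|R_n\|\le2(n+1)$, and $\|R_nAu-u\|\le2^{-n}$ on $M$. This yields a linear method with error $\mathcal O(\delta\log(1/\delta))$ on $M$. Thus (a) does not extend to all uniformly convex spaces.
\end{example}

\subsection{Products of strictly singular operators}

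Milman \cite{Milman70} proved that the product of two strictly singular operators on $L_p(0,1)$, $1\le p<\infty$, or on $C[0,1]$ is compact. The following analogue uses a counting argument that can be found in \cite{ADST09}.

\begin{lemma}\label{lem:product}
On a KP space with $m$ exponents, the product of $m$ strictly singular operators is compact.
\end{lemma}
\begin{proof}
Suppose that $Q_m\cdots Q_1$ is non-compact. Then it maps some weakly null sequence $(y_k)$ to a sequence that is bounded away from zero. The $m+1$ sequences $(Q_j\cdots Q_1y_k)_k$, $0\le j\le m$, are all weakly null and bounded away from zero. Along a common subsequence, they are equivalent to the unit bases of spaces $\ell_{a_j}$ with $a_j\in\mathcal A$. Boundedness of the $Q_j$ implies $a_0\le\dots\le a_m$. Hence $a_{j-1}=a_j$ for some $j$, and this $Q_j$ is bounded below on an infinite dimensional subspace.
\end{proof}

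\subsection{Proof of Theorem \ref{th:types}}

(a) Let $\Lambda(M)=0$. We claim that for all $j\ge1$ and $\eps>0$ there is a finite set $\mathcal G$ of maps $F_1\circ A\circ\dots\circ F_j\circ A$, with continuous affine $F_i$, such that $\min_{G\in\mathcal G}\|G(u)-u\|\le\eps$ for all $u\in M$.

For $j=1$ this is the assumption. Suppose that $\mathcal G$ serves for $j$ and $\eps/2$, and let $L>0$ be a common Lipschitz constant of its members. Choose a finite set $\mathcal F$ of affine maps with accuracy $\eps/(2L)$ on $M$. The estimate
\[
\|G(F(Au))-u\|\le L\|F(Au)-u\|+\|G(u)-u\|
\]
then proves the claim for $j+1$.

By Milman's theorem or Lemma~\ref{lem:product}, there is $m$ such that products of $m$ strictly singular operators are compact on $X$ or on $V$. For $j=m+1$, the linear parts of the maps in $\mathcal G$ have the form
\[
(R_1A)\cdots(R_{m+1}A)=R_1(AR_2)\cdots(AR_{m+1})A.
\]
They are compact in either case. For every $\eps>0$, the set $M$ thus lies within distance $\eps$ of a relatively compact set. Hence $M$ is relatively compact.

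\medskip
(b) The ``if'' part follows from (a) and Lemma~\ref{lem:defect}. Conversely, let $Z\subset\Ran(A)$ be closed and of infinite dimension. By the closed graph theorem, $A^{-1}$ is bounded on $Z$. Being reflexive, $Z$ contains a normalized weakly null sequence, and a subsequence $(y_k)$ satisfies \eqref{eq:KP}. With $Sc=A^{-1}\sum_kc_ky_k$ we obtain $\Emb_a^a=TAS$. The linear method $\Phi_\delta=ST$ has error at most $\|ST\|\delta$ on the non-compact convex set $S(B_a)$.

\medskip
(c) The inequality ``$\ge$'' follows from \eqref{eq:modelrate}. For the converse, let $M$ be non-compact and $q$-convex with $\omega(\delta,M)=\mathcal O(\delta^\gamma)$, $\gamma>0$. Then $\|u\|\le C\|Au\|^\gamma$ on $M$. We have $\gamma\le1$, since $M$ contains a segment.

Choose a sequence $(u_k)$ in $M$ whose mutual distances are bounded away from zero. The same is then true of $(Au_k)$, and we may assume that $(Au_k)$ converges weakly. The elements $x_k=2^{-1/q}(u_{2k}-u_{2k+1})$ belong to $M$. After passing to a subsequence, $y_k=Ax_k$ satisfies \eqref{eq:KP} for some $a\in\mathcal A$. For finitely supported $c$ we have $\sum_kc_kx_k\in\|c\|_qM$, and therefore
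\begin{equation}\label{eq:inter}
\Big\|\sum_kc_kx_k\Big\|\le C\|c\|_a^\gamma\|c\|_q^{1-\gamma}.
\end{equation}
Define $t\in(q,a]$ by $1/t=\gamma/a+(1-\gamma)/q$, so that $\gamma=\gamma(q,t,a)$.

The operator $Sc=\sum_kc_kx_k$ is bounded on $\ell_1$, so $\Emb_1^a\prec A$. If $t\le1$, then $\gamma\le\gamma(q,1,a)$, and we are done.

Otherwise let $1\le r<t$ and $\|c\|_r\le1$. For $j\ge0$, at most $2^{(j+1)r}$ entries satisfy $2^{-j-1}<|c_k|\le2^{-j}$. By \eqref{eq:inter}, these entries contribute at most $C2^{-j}2^{(j+1)r/t}$ to $\|Sc\|$, and these bounds are summable. Thus $S$ is bounded on $\ell_r$, and $\Emb_r^a\prec A$. It remains to note that $\gamma(q,r,a)\to\gamma$ as $r\to t$. \qed

\subsection{Proof of Corollary \ref{cor:Lp}}

A compact operator has no non-compact correctness sets, and type~I is covered by Theorem~\ref{th:types}(b). Let $A$ be non-compact and of type~II. Applying \eqref{eq:KP} to the image of a suitable weakly null sequence, we see that $\Emb_1^a\prec A$ for some $a\in\{2,b\}$.

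We claim that $\Emb_t^a=TAS$ with $a\in\{2,b\}$ implies $\Emb_r^a\prec A$ for some $r\in\{p,2\}$ with $t\le r\le a$. The case $r=a$ is excluded by strict singularity. The corollary then follows from Theorem~\ref{th:types}(c) and \eqref{eq:modelrate}.

Put $x_k=Se^{(k)}$. When we pass to a subsequence, we keep only the corresponding components of $T$.

Let $p\ge2$. For $t>1$, the sequence $(x_k)$ is weakly null. For $t=1$ we achieve this by subtracting the weak limit of a subsequence, which is annihilated by $TA$. Since $L_p$ is a KP space, a subsequence is equivalent to the unit basis of $\ell_r$ with $r\in\{p,2\}$. Boundedness of $S$ and $TA$ gives $t\le r\le a$, and $\Emb_r^a\prec A$.

Let $p<2$. The functionals $f_k=A^*T^*e^{(k)}$ are weakly null in the KP space $L_{p'}$, and they are biorthogonal to $(x_k)$. Along a subsequence, they satisfy \eqref{eq:KP} with an exponent $r'\in\{p',2\}$ and an operator $U:L_{p'}\to\ell_{r'}$. Then $TAU^*e^{(k)}=e^{(k)}$, so $r\le a$ and $\Emb_r^a\prec A$. Finally,
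\[
n=\Big\langle\sum_{k\le n}f_k,\sum_{k\le n}x_k\Big\rangle\le Cn^{1/r'+1/t}\qquad(n\ge1),
\]
which gives $t\le r$. \qed

\section{Rates of linear methods for compact operators}
\label{sec:compact}

For compact operators, Theorem~\ref{th:main} guarantees convergence of linear methods but gives no rate. We now supply the rate in the classical situation. Let $X$ and $V$ be Hilbert spaces, and let the singular values of $A$ satisfy $\sigma_n\asymp n^{-\mu}$ for some $\mu>0$. Here $\asymp$ denotes two-sided bounds with positive constants.

We consider bounded symmetric convex sets $M$ with
\begin{equation}\label{eq:hoelder}
\|u\|\le C\|Au\|^\gamma\quad(u\in M),\qquad\gamma=\frac{s}{s+\mu},\quad s>0.
\end{equation}
This is equivalent to $\omega(\delta,M)=\mathcal O(\delta^\gamma)$. For the usual source sets, $s$ is the order of smoothness. Symmetry is no restriction, because the symmetric convex hull of a convex set with this rate has the same rate. Let $\err_{\rm lin}(\delta,M)$ be the infimum of the errors of all linear methods, and put
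\[
\varphi(\delta)=\delta^{\frac{s-1/2}{s-1/2+\mu}}\quad\text{for } s>\tfrac12,\qquad
\varphi(\delta)=\big(\log\tfrac1\delta\big)^{-s}\quad\text{for } s\le\tfrac12.
\]

\begin{theorem}\label{th:compact}
Let $X$ and $V$ be Hilbert spaces, and let $\sigma_n\asymp n^{-\mu}$.
\begin{itemize}
\item[(a)] Every bounded symmetric convex set $M$ with \eqref{eq:hoelder} satisfies $\err_{\rm lin}(\delta,M)=\mathcal O(\varphi(\delta))$ as $\delta\to0$.
\item[(b)] For $s\ne1/2$ there is such a set with $\limsup_{\delta\to0}\err_{\rm lin}(\delta,M)/\varphi(\delta)>0$. For $s=1/2$, the same holds with $(\log\frac1\delta)^{-1/2-1/(4\mu)}$ in place of $\varphi(\delta)$.
\end{itemize}
\end{theorem}

The loss of $1/2$ corresponds to the factor $\sqrt n$ between linear and nonlinear recovery from $n$ exact measurements, cf.~\cite{Kashin77,GG84,Mathe90,CW04}, and the proof borrows from that theory. In our situation the measurements are prescribed by $A$, and \eqref{eq:hoelder} has to hold at all noise levels at once. Unlike the previous lower bounds, (b) does not cover a posteriori parameter choices.

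\subsection{Proof of the upper bound}

We may assume that $M$ is closed. Let $Q_n$ be the orthogonal projection onto the span of the first $n$ singular vectors in $V$. For $u\in\tau M$, estimate \eqref{eq:hoelder} reads
\[
\|u\|\le C(\tau n^{-s})^{1-\gamma}(n^\mu\|Au\|)^\gamma.
\]
We also have $\|Au\|\le\|Q_nAu\|+Cn^{-\mu}\|u\|$. Young's inequality therefore gives
\begin{equation}\label{eq:finite}
\|u\|\le C\big(\tau n^{-s}+n^\mu\|Q_nAu\|\big)\qquad(u\in\tau M).
\end{equation}
The set $K=Q_nA(M)$ is compact, symmetric and convex, and its dimension is at most $n$.

\medskip
Let $s>1/2$. We apply John's theorem to the ellipsoid of least volume containing $K$, cf.~\cite{Ball97}. It provides finitely many $u_i\in M$ and weights $\lambda_i>0$ with $\sum_i\lambda_i\le n$ such that every point of $K$ has the form $Q_nAUc$ with $\|c\|_2\le1$, where $Uc=\sum_i\sqrt{\lambda_i}\,c_iu_i$. By the Cauchy--Schwarz inequality, $Uc\in\sqrt n\,\|c\|_2M$.

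Let $c^\delta$ minimize $\|Q_n(AUc-v^\delta)\|^2+\delta^2\|c\|_2^2$. It depends linearly on $v^\delta$, and the minimum is at most $2\delta^2$. Hence \eqref{eq:finite}, applied to $Uc^\delta-u^\dagger\in(1+\sqrt{2n})M$, gives
\[
\|Uc^\delta-u^\dagger\|\le C(n^{1/2-s}+n^\mu\delta).
\]
The choice $n\asymp\delta^{-1/(s-1/2+\mu)}$ proves (a) in this case.

\medskip
Let $s\le1/2$. By comparison of volumes, $K$ is covered by at most $5^n$ sets $Q_nAu_i+K/2$ with $u_i\in M$. Iterating this covering, we see that $K$ lies in twice the convex hull of the points $Q_nAu_i$. By \eqref{eq:finite} with $\tau=3$, each $u\in M$ has distance at most $Cn^{-s}$ from the span $E$ of the $u_i$.

We estimate the coordinates in $E$ one by one, as in \cite{MO75}. Let $|\cdot|_M$ be the Minkowski functional of $M$. For a unit vector $f\in E$, estimate \eqref{eq:hoelder} yields
\[
|\langle f,u\rangle|\le C\delta^\gamma\big(|u|_M+\|Au\|/\delta\big)\qquad(u\in\operatorname{span}M).
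\]
We extend the functional $(u,Au)\mapsto\langle f,u\rangle$ to $\operatorname{span}M\times V$ with the same bound. This gives $\psi\in V$ with $\|\psi\|\le C\delta^{\gamma-1}$ and $|\langle f,u\rangle-\langle\psi,Au\rangle|\le C\delta^\gamma$ on $M$.

Doing so for an orthonormal basis $(f_i)$ of $E$, we obtain the linear method $v^\delta\mapsto\sum_i\langle\psi_i,v^\delta\rangle f_i$. Its error is at most $C(n^{-s}+5^{n/2}\delta^\gamma)$. The choice $5^n\asymp\delta^{-\gamma}$ completes the proof of (a). \qed

\subsection{Proof of the lower bound}

Let $n$ be large, and put $k_m=m\log(en/m)$ for $1\le m\le n$. There is a matrix $\Psi_m$ with $n$ columns and at most $Ck_m$ rows such that $\frac12\|c\|_2\le\|\Psi_mc\|_2\le2\|c\|_2$ for all $c$ with at most $m$ non-zero entries, cf.~\cite[Theorem 9.2]{FR13}.

Split an arbitrary $c\in\mathbb R^n$ into groups of $m$ entries of decreasing size. The $\ell_2$ norms of all groups but the first sum to at most $m^{-1/2}\|c\|_1$. For $\|c\|_1\le1$ it follows that
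\begin{equation}\label{eq:rip}
\|\Psi_mc\|_2\le2\|c\|_2+2m^{-1/2},\qquad\|c\|_2\le2\|\Psi_mc\|_2+5m^{-1/2}.
\end{equation}

We use coordinates with respect to the singular vectors in $X$. Let $\mathcal D$ be the set of powers $m=1,2,4,\dots$ with $m\le\kappa n$. Starting after the index $\lceil\log n\rceil$, we reserve consecutive blocks of coordinates for the vectors $\Psi_mc$, $m\in\mathcal D$. The block for $m$ ends at an index at most $Ck_m$. We fix $\kappa>0$, independently of $n$, such that all blocks end before $n/2$. Put
\[
\eta_m=\eps\,m^{-1/2},\qquad w_m=k_m^\mu\,\eta_m^{\mu/s},
\]
where $\eps=\eps_n$ is determined by $\sum_{m\in\mathcal D}w_m^2=1$. This means that
\[
\eps^{-2\mu/s}=\sum_{m\in\mathcal D}\big(m^{1-1/(2s)}\log(en/m)\big)^{2\mu},
\]
and therefore
\begin{equation}\label{eq:eps}
\eps_n\asymp\begin{cases}n^{1/2-s}&\text{if } s>1/2,\\ (\log n)^{-1/2-1/(4\mu)}&\text{if } s=1/2,\\ (\log n)^{-s}&\text{if } s<1/2.\end{cases}
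\end{equation}
Let $u(c)$ have the entries $\eps w_m\Psi_mc$ in the block for $m$, the entries $\eps c$ in the coordinates $n+1,\dots,2n$, and zeros elsewhere. Put $M_n=\{u(c)\mid\|c\|_1\le1\}$.

\medskip\noindent
\emph{Stability.} Let $u=u(c)\in M_n$ and $m\in\mathcal D$. The part of $u$ in the blocks up to $m$ has norm at most $Ck_m^\mu\|Au\|$. In particular,
\[
\eps\|\Psi_mc\|_2\le Ck_m^\mu w_m^{-1}\|Au\|=C\eta_m^{-\mu/s}\|Au\|.
\]
By \eqref{eq:rip}, the rest of $u$ has norm at most $C\eps(\|c\|_2+m^{-1/2})\le C(\eps\|\Psi_mc\|_2+\eta_m)$. Since $w_m\le1$, we obtain
\begin{equation}\label{eq:eta}
\|u\|\le C\big(\eta+\eta^{-\mu/s}\|Au\|\big)
\end{equation}
for $\eta=\eta_m$. Consecutive numbers $\eta_m$ differ by the factor $\sqrt2$, so \eqref{eq:eta} also holds between them. For $\eta\ge\eps$ it holds because $\|u\|\le C\eps$. Now let $m$ be the largest element of $\mathcal D$. For $\eta\le\eta_m$, estimate \eqref{eq:eta} follows from $\|u\|\le Cn^\mu\|Au\|$ and $n^\mu\le Ck_m^\mu\le C\eta_m^{-\mu/s}$.

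Thus \eqref{eq:eta} holds for all $\eta>0$. The choice $\eta=\|Au\|^\gamma$ gives \eqref{eq:hoelder} on $M_n$, with a constant independent of $n$.

\medskip\noindent
\emph{Linear methods.} Let $\delta=\eps_n\sigma_n$, and let $R:V\to X$ be bounded and linear. If $\|R\|\sigma_n>1/2$, the error at $u^\dagger=0$ is $\delta\|R\|\ge\eps_n/2$.

Otherwise, let $\Pi$ select the coordinates $n+1,\dots,2n$. The map $c\mapsto\eps_n^{-1}\Pi RAu(c)$ is a sum $F_1+F_2$. Here $F_1$ comes from the reserved blocks and has rank at most $n/2$, while $\|F_2\|\le1/2$. The matrix $I-F_1-F_2$ is bounded below by $1/2$ on the kernel of $F_1$. Its squared Frobenius norm is therefore at least $n/8$, and one of its columns has norm at least $1/3$. The error at the corresponding element $u(e^{(k)})$ is at least $\eps_n/3$. In both cases,
\begin{equation}\label{eq:linlow}
\err_{\rm lin}(\eps_n\sigma_n,M_n)\ge\eps_n/3.
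\end{equation}

\medskip\noindent
\emph{A single set.} Choose $n_1<n_2<\dots$ with $\log n_{j+1}\ge2n_j$. The sets $M_{n_j}$ then occupy disjoint coordinates. Let $M$ be the convex hull of their union. For a convex combination $u=\sum_j\lambda_ju_j$ with $u_j\in M_{n_j}$, orthogonality and H\"older's inequality give
\[
\|u\|^2\le C\sum_j\lambda_j^{2(1-\gamma)}\|\lambda_jAu_j\|^{2\gamma}\le C\|Au\|^{2\gamma}.
\]
So $M$ satisfies \eqref{eq:hoelder}. Statement (b) now follows from \eqref{eq:eps} and \eqref{eq:linlow}, along the noise levels $\delta=\eps_{n_j}\sigma_{n_j}$. \qed

\section{Conclusions and outlook}
\label{sec:outlook}

For the spaces considered here, the three classes of ill-posed equations differ in what linear regularization can achieve uniformly on a set. With a compact operator, linear methods converge whenever any method does. With a non-compact operator they fail on some convex sparsity class, and for type~II they fail on every non-compact set. For KP data spaces, the embeddings studied in \cite{PH25} determine the best H\"older exponent on non-compact convex sets for every operator.

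Several questions remain open. Theorem~\ref{th:main} requires a superreflexive solution space, and Remark~\ref{rem:main} shows that compactness is not the right condition in $\ell_1$. We do not know the right condition for general $X$. In view of Example~\ref{ex:counter}, one would also like to characterize the spaces for which Theorem~\ref{th:types}(a) holds. The exponent $\Gamma_q(A)$ has not been determined for data in $L_b$ with $b<2$. In Theorem~\ref{th:compact}, the exact power of the logarithm for $s=1/2$ is missing, as is a version for Banach spaces. Finally, all our results concern injective operators. Operators with uncomplemented null-spaces, cf.~\cite{HF26}, call for a separate study.

\end{document}
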